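\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bw}{\boldsymbol{\omega}}

\begin{document}
\title{A Short Proof of the Error Bound for Projected Stochastic Gradient Descent with Weighted Averaging in Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares regression over a bounded convex set by projected stochastic gradient descent with weighted averaging is considered. Cohen, Nedi\'c and Srikant bounded the error after $k$ iterations by a variance term of order $1/k$ plus a term of order $\log k/k^2$ that involves the size of the set. Their proof needs a convergence rate for the unaveraged iterates as an input. We prove the bound by a single telescoping sum, with no such input, for all the step sizes that they allow. The bound as printed lacks one power of the smallest eigenvalue $\mu$ of the correlation matrix, and is false for every $\mu<1/4$. Our proof gives the corrected bound for all $\mu>0$, with a smaller constant. A refinement of the same argument gives the best constant and shows that the printed bound holds for all $\mu\geq 1/4$.
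\end{abstract}

\begin{IEEEkeywords}
Least squares regression, projected stochastic gradient descent, weighted averaging, finite sample analysis.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

When data arrive as a stream, or are too many to store, Stochastic Gradient Descent (SGD) offers a cheap way to fit a model, since each sample is used for one update and then discarded. A basic instance is the constrained least squares problem
\begin{equation}
\label{eq:problem}
\min_{\bw\in\Omega} f(\bw),\qquad f(\bw)\triangleq E\left[(\bx^T\bw-y)^2\right],
\end{equation}
where $(\bx,y)$ is a random pair in $\mathbb{R}^d\times\mathbb{R}$ and $\Omega\subset\mathbb{R}^d$ is compact and convex.

Cohen, Nedi\'c and Srikant \cite{CNS} analyzed Projected SGD with Weighted Averaging (PSGD-WA) for this problem. Their main theorem \cite[Theorem 1]{CNS} is an explicit error bound whose leading $1/k$ term does not depend on the size of $\Omega$. This paper gives a simpler proof of that theorem.\footnote{All statements about \cite{CNS} refer to the arXiv version of June 2016. Its separate result on unconstrained scalar problems is not treated here.}

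\subsection{Main Results}

The gradient noise in (\ref{eq:problem}) has an additive part and a part proportional to the current error. Bounding the second part by the size of $\Omega$ puts that size into the leading term. The proof in \cite{CNS} avoids this in two stages. It first imports an $O(1/k)$ rate for the unaveraged iterates, which rests on a telescoping argument of its own. It then inserts this rate into a second telescoping argument, supported by a lemma on the step sizes.

Our results are the following. i) We remove the first stage, and the step-size lemma as well. Let $t$ be the normalized inverse step size and $\kappa$ the normalized fourth moment of $\bx$. We multiply the one-step inequality by $t(t+\kappa)$ instead of $t^2$. The troublesome term then cancels, and one summation proves the bound (Theorem \ref{th:main}). The proof uses no other convergence result. ii) We correct the statement. The denominator $\mu^2$ in the lower-order term of the bound in \cite{CNS} must be $\mu^3$ (Section \ref{sec:examples}). Theorem \ref{th:main} proves the corrected statement with $2\mu^3$, and so gives the printed one when $\mu\geq1/2$. iii) As a supplement, we show that the best denominator is $4\mu^3$ (Theorem \ref{th:sharp}). The printed statement is therefore true exactly when $\mu\geq 1/4$.

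\subsection{Related Work}

The one-step inequality from which we start is standard; see, e.g., \cite{NJLS}. Lacoste-Julien, Schmidt and Bach \cite{LSB}, and Nedi\'c and Lee \cite{NL}, made it telescope by means of a multiplier that is quadratic in the iteration count, and we follow their scheme. Both works assume a uniform bound on the second moment of the stochastic gradient, which for (\ref{eq:problem}) grows with $\Omega$. The rate imported in \cite{CNS} is adapted from \cite[Theorem 1]{NL}. A similar two-stage plan was used earlier by Rakhlin, Shamir and Sridharan \cite{RSS} for suffix averaging.

The idea of absorbing the error-dependent noise into the descent term is also known. Grimmer \cite{Grimmer} and Stich \cite{Stich} do so by keeping all step sizes below a threshold set by that noise. The early steps of PSGD-WA need not respect such a threshold. Grimmer and Li \cite{GL} allow large early steps and collect their effect in a separate constant, with averaging weights that differ from those of PSGD-WA. Meterez et al. \cite{Meterez} simplify the analysis of least squares SGD with a constant step size and no projection.

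Our multiplier is closest to the device in \cite{Stich}, where the index in the step sizes and weights is shifted by a condition number. Here the shift occurs only in one factor of the multiplier, so the algorithm is left as it is. We are not aware of an earlier simplification of the proof in \cite{CNS}.

\subsection{Notations}

Vectors are columns and are set in boldface. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, so that $\|\bx\bx^T\|=\|\bx\|^2$. The Euclidean projection onto $\Omega$ is $\Pi_\Omega$, logarithms are natural, and $z_+=\max\{z,0\}$.

\section{Problem Statement}
\label{sec:problem}

The setting is that of \cite{CNS}. The samples $(\bx_k,y_k)$, $k\geq0$, are independent copies of $(\bx,y)$. The matrix $R_x=E[\bx\bx^T]$ has smallest eigenvalue $\mu>0$. We take $E[\|\bx\bx^T\|^2]$ to be finite, as otherwise there is nothing to prove. The minimizer $\bw^*$ is an interior point of $\Omega$, and $e_{max}=\max_{\bw\in\Omega}\|\bw-\bw^*\|^2$.

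Let $v=\bx^T\bw^*-y$. Since $2E[\bx v]=\nabla f(\bw^*)=0$, every vector $\be$ satisfies
\begin{equation}
\label{eq:quadratic}
f(\bw^*+\be)-f(\bw^*)=\be^TR_x\be\geq\mu\|\be\|^2 .
\end{equation}
The variable $v$ is additive noise of mean zero and variance $\sigma^2$. As in the proof of \cite[Lemma 1]{CNS}, this is understood to give
\begin{equation}
\label{eq:noise}
E\left[\|\bx(\bx^T\be+v)\|^2\right]\leq E\left[\|\bx\bx^T\be\|^2\right]+\sigma^2E\left[\|\bx\|^2\right]
\quad\text{whenever }\bw^*+\be\in\Omega .
\end{equation}
Expanding the square verifies (\ref{eq:noise}) when $v$ is independent of $\bx$, and more generally when $E[v|\bx]=0$ and $E[v^2|\bx]\leq\sigma^2$. Nothing further is required of the noise.

\section{The Projected Stochastic Gradient Descent Algorithm with Weighted Averaging}
\label{sec:algorithm}

Fix $\gamma\geq2$ and let
\begin{equation}
\label{eq:steps}
t_k=1+\frac{k}{\gamma},\qquad \lambda_k=\frac{1}{2\mu t_k},\qquad S_k=\sum_{i=0}^k t_i .
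\end{equation}
In the notation of \cite{CNS}, $t_k=1/\alpha_k$. PSGD-WA starts from a point $\bw_0\in\Omega$, possibly random but independent of the samples, and computes
\begin{equation}
\label{eq:algorithm}
\bg_k=2\bx_k(\bx_k^T\bw_k-y_k),\qquad
\bw_{k+1}=\Pi_\Omega(\bw_k-\lambda_k\bg_k),\qquad
\bar{\bw}_k=\frac{1}{S_k}\sum_{i=0}^k t_i\bw_i .
\end{equation}
In terms of the error $\be_k=\bw_k-\bw^*$ and the noise $v_k=\bx_k^T\bw^*-y_k$, we have $\bg_k=2\bx_k(\bx_k^T\be_k+v_k)$.

\section{Performance Analysis}
\label{sec:analysis}

We track the mean square error and the normalized excess loss,
\[
a_i=E\left[\|\be_i\|^2\right],\qquad \delta_i=\frac{E[f(\bw_i)]-f(\bw^*)}{\mu}.
\]
They satisfy $a_i\leq e_{max}$ and, by (\ref{eq:quadratic}), $a_i\leq\delta_i$. We also set
\[
\kappa=\frac{E[\|\bx\bx^T\|^2]}{\mu^2},\qquad
\nu=\frac{\sigma^2E[\|\bx\|^2]}{\mu^2},\qquad
B=\kappa(\kappa e_{max}+\nu),\qquad
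\ell_k=\log(k+1)+1 .
\]

\begin{lemma}
\label{lemma:step}
For all $i\geq0$,
\begin{equation}
\label{eq:step}
\frac{2\delta_i}{t_i}\leq a_i-a_{i+1}+\frac{\kappa a_i+\nu}{t_i^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Projection onto $\Omega$ does not increase the distance to $\bw^*$, so
\[
\|\be_{i+1}\|^2\leq\|\be_i\|^2-2\lambda_i\bg_i^T\be_i+\lambda_i^2\|\bg_i\|^2 .
\]
The sample $(\bx_i,y_i)$ is independent of $\be_i$. Hence $E[\bg_i^T\be_i]=2E[\be_i^TR_x\be_i]=2\mu\delta_i$, and (\ref{eq:noise}) gives $E[\|\bg_i\|^2]\leq4\mu^2(\kappa a_i+\nu)$. Taking expectations, with $\lambda_i=1/(2\mu t_i)$, proves (\ref{eq:step}).
\end{IEEEproof}

\begin{theorem}
\label{th:main}
For all $\gamma\geq2$ and $k\geq0$, PSGD-WA satisfies
\begin{equation}
\label{eq:main}
E[f(\bar{\bw}_k)]-f(\bw^*)\leq
\frac{(\log(k+1)+1)\gamma^2E[\|\bx\bx^T\|^2]\,C^2}{2\mu^3(\gamma+k)^2}
+\frac{(k+1)\gamma^2E[\|\bx\|^2]\,\sigma^2}{\mu(\gamma+k)^2},
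\end{equation}
where $C^2=4e_{max}d\,E[\|\bx\bx^T\|^2]+4\sigma^2E[\|\bx\|^2]$. The factor $d$ in $C^2$ may be omitted.
\end{theorem}
\begin{IEEEproof}
Multiply (\ref{eq:step}) by $t_i(t_i+\kappa)$ and use $\kappa(\kappa a_i+\nu)\leq B$:
\[
2(t_i+\kappa)\delta_i\leq t_i(t_i+\kappa)(a_i-a_{i+1})+\kappa a_i+\nu+\frac{B}{t_i}.
\]
Since $\delta_i\geq a_i$, the left side is at least $t_i\delta_i+(t_i+\kappa)a_i+\kappa a_i$. The term $\kappa a_i$ cancels, leaving
\begin{equation}
\label{eq:telescope}
t_i\delta_i\leq(t_i-1)(t_i+\kappa)\,a_i-t_i(t_i+\kappa)\,a_{i+1}+\nu+\frac{B}{t_i}.
\end{equation}
These inequalities telescope. Indeed, $t_0=1$, and $t_{i+1}\leq t_i+\frac12$ gives
\[
(t_{i+1}-1)(t_{i+1}+\kappa)\leq\left(t_i-\tfrac12\right)\left(t_i+\kappa+\tfrac12\right)\leq t_i(t_i+\kappa).
\]
Summing (\ref{eq:telescope}) therefore yields
\begin{equation}
\label{eq:sum}
\sum_{i=0}^k t_i\delta_i\leq(k+1)\nu+B\sum_{i=0}^k\frac1{t_i}.
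\end{equation}

It remains to divide by $S_k$. The ratio $t_i/(i+1)$ is decreasing, so $t_i\geq\frac{i+1}{k+1}t_k$ for $i\leq k$. Thus $S_k\geq(k+2)t_k/2$ and $\sum_{i=0}^k1/t_i\leq(k+1)\ell_k/t_k$. By the convexity of $f$,
\begin{equation}
\label{eq:final}
\frac{E[f(\bar{\bw}_k)]-f(\bw^*)}{\mu}
\leq\frac1{S_k}\sum_{i=0}^kt_i\delta_i
\leq\frac{2(k+1)}{k+2}\left(\frac{\nu}{t_k}+\frac{B\ell_k}{t_k^2}\right)
\leq\frac{(k+1)\nu+2B\ell_k}{t_k^2},
\end{equation}
where the last step uses $t_k\leq(k+2)/2$. This gives (\ref{eq:main}), because $1/t_k=\gamma/(\gamma+k)$ and $4\mu^4B\leq E[\|\bx\bx^T\|^2]\,C^2$, with equality when the factor $d$ is omitted.
\end{IEEEproof}

\begin{remark}
\label{rem:printed}
Theorem 1 of \cite{CNS} is printed as (\ref{eq:main}) with $\mu^2$ in place of $2\mu^3$. Section \ref{ssec:power} shows that $\mu^3$ is the only power that makes this statement true for all $\mu>0$. Theorem \ref{th:main} contains the statement so corrected, with the first term halved. For $\mu\geq1/2$ we have $2\mu^3\geq\mu^2$, so it contains the printed statement too.
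\end{remark}

\begin{remark}
With the usual multiplier $t_i^2$, the sum $\kappa\sum_i a_i$ survives, which is why \cite{CNS} needs a rate for $a_i$. Adding $\kappa t_i$ to the multiplier produces an extra descent $2\kappa\delta_i$. Half of it cancels $\kappa a_i$, and the other half keeps the sum telescoping. The cost is the term $B/t_i$, whose sum is the logarithm in (\ref{eq:main}).
\end{remark}

\begin{remark}
If $R_x=\mu I_d$, the second inequality in (\ref{eq:final}) gives
\[
\limsup_{k\to\infty}\,k\left(E[f(\bar{\bw}_k)]-f(\bw^*)\right)\leq2\gamma d\sigma^2 .
\]
At $\gamma=2$ this is the value $4d\sigma^2$ from which \cite{CNS} derives an asymptotic ratio $\rho\leq4$ to the empirical risk minimizer. For $\gamma>2$ it improves on the value $\gamma^2d\sigma^2$ given by (\ref{eq:main}).
\end{remark}

\subsection{The Best Constant}
\label{ssec:sharp}

The proof of the main theorem is complete. We now gain a further factor of two in its lower-order term, in order to determine the values of $\mu$ for which the printed statement holds. We again sum (\ref{eq:step}) once, this time with a multiplier that depends on $k$.

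\begin{theorem}
\label{th:sharp}
Theorem \ref{th:main} holds with $4\mu^3$ in place of $2\mu^3$. In particular, the bound printed in \cite{CNS} holds whenever $\mu\geq1/4$.
\end{theorem}
\begin{IEEEproof}
Let $r=(k+2)/t_k$, so that $S_k/t_k^2\geq r/2\geq1$. By the first inequality in (\ref{eq:final}), it suffices to show that
\begin{equation}
\label{eq:goal}
\sum_{i=0}^kt_i\delta_i\leq(k+1)\nu+\frac{B\ell_kS_k}{t_k^2}.
\end{equation}
For $k\leq1$ this follows from (\ref{eq:sum}), since then $\sum_{i=0}^k1/t_i=S_k/t_k$ and $t_k\leq\ell_k$. Let $k\geq2$, put $m_{-1}=0$, and for $0\leq i\leq k$ put
\[
s_i=\frac{t_i-1/2}{t_k},\qquad \phi_i=\frac54-\frac{s_i}{2},\qquad m_i=\phi_it_i^2+\frac{\kappa t_i}{2}.
\]
The $s_i$ lie in $(0,1)$ and have mean $1/2$, so $3/4<\phi_i<5/4$ and $\sum_{i=0}^k\phi_i=k+1$. Multiply (\ref{eq:step}) by $m_i$. As $2m_i/t_i\geq t_i$, the left side is at least $t_i\delta_i+(2m_i/t_i-t_i)a_i$. Summing gives
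\begin{equation}
\label{eq:sum2}
\sum_{i=0}^kt_i\delta_i\leq(k+1)\nu+\frac B2\sum_{i=0}^k\frac1{t_i}+\sum_{i=0}^kY_ia_i,
\end{equation}
where $Y_i=m_i-m_{i-1}+(1-2\phi_i)t_i+(\phi_i-1)\kappa$.

We next bound the $Y_i$. Since $\kappa\geq(E[\|\bx\|^2]/\mu)^2\geq1$,
\[
Y_0=\frac\kappa2+(\phi_0-1)(\kappa-1)\leq\frac{3\kappa-1}{4}.
\]
As a function of $t_i$, the multiplier $m_i$ is increasing on $[0,t_k]$. For $i\geq1$ we may therefore bound $m_{i-1}$ from below by the value of this function at $t_i-\frac12$, which gives
\[
m_i-m_{i-1}\leq\phi_i\left(t_i-\tfrac14\right)-\frac{s_i}{4}\left(t_i-\tfrac12\right)+\frac\kappa4
\leq\phi_it_i-\frac{s_it_i}{4}+\frac\kappa4 .
\]
Hence $Y_i\leq(1-s_i)(2\kappa-t_i)/4\leq(2\kappa-t_i)_+/4$ for $i\geq1$.

Because $\gamma\geq2$, the ratio $t_i/(i+2)$ is nonincreasing, so $t_i\geq(i+2)/r$ for $i\leq k$. Using $r\geq2$, we get
\[
\sum_{i=0}^k(Y_i)_+\leq\frac{3\kappa-1}{4}+\frac14\int_2^\infty\left(2\kappa-\frac ur\right)_+du
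=\frac{3\kappa-1}{4}+\frac r2\left(\kappa-\frac1r\right)^2\leq\frac{r\kappa^2}{2},
\]
and so $\sum_{i=0}^kY_ia_i\leq rB/2$. Also
\[
\sum_{i=0}^k\frac1{t_i}\leq r\sum_{j=2}^{k+2}\frac1j\leq r\log(k+1).
\]
The last inequality reads $13/12\leq\log3$ at $k=2$, and persists for larger $k$ because $\frac{1}{k+2}\leq\log\frac{k+1}{k}$. Thus the right side of (\ref{eq:sum2}) is at most $(k+1)\nu+rB\ell_k/2$, which proves (\ref{eq:goal}).
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

Two scalar examples show what had to be corrected in \cite{CNS}. In both, $d=1$, $\Omega=[-1,1]$, $\omega^*=0$ and $e_{max}=1$.

\subsection{The Power of $\mu$}
\label{ssec:power}

Let $x=\sqrt\mu$, $y=0$ and $\omega_0=1$. Then $\sigma=0$, $E[x^4]=\mu^2$ and $C^2=4\mu^2$. At $k=0$ the left side of (\ref{eq:main}) equals $\mu$. If the denominator $2\mu^3$ is replaced by a number $D>0$, the right side equals $4\mu^4/D$. Any valid bound of this form therefore has
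\[
D\leq4\mu^3 .
\]
So the constant in Theorem \ref{th:sharp} cannot be improved, and the printed choice $D=\mu^2$ fails for every $\mu<1/4$. Moreover, $D=\mu^p$ is valid for all $\mu>0$ only if $p=3$.

\subsection{The Rate of the Unaveraged Iterates}

The missing power comes from the intermediate estimate $a_k\leq C^2/((k+1)\mu)$ in \cite{CNS}, whose counterpart in \cite[Theorem 1]{NL} has $\mu^2$ in the denominator. Even when $\mu=1$, this estimate does not hold for all $\gamma\geq2$.

Let $x=1$ and let $y=\pm1$ with equal probabilities, so that $\mu=\sigma^2=1$ and $C^2=8$. The update is $\omega_{k+1}=(1-1/t_k)\omega_k+y_k/t_k$, which stays in $\Omega$, and hence $a_{k+1}\geq1/t_k^2$. For $\gamma=200$ we obtain $a_8\geq(200/207)^2>8/9$, contrary to the estimate. The proof of Theorem \ref{th:main} uses no rate for $a_k$ and is not affected.

\section{Conclusion}

We proved the error bound of Cohen, Nedi\'c and Srikant for PSGD-WA, with the power of $\mu$ corrected, from the standard one-step inequality and one telescoping sum. The multiplier $t(t+\kappa)$ takes the place of the separate convergence analysis of the unaveraged iterates, and it works for all $\gamma\geq2$ and $k\geq0$. A second multiplier gave the best constant in the lower-order term, and showed that the bound as originally printed holds exactly for $\mu\geq1/4$.

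\end{document}
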